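# Heat Kernel Autoencoders Have No Bad Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative autoencoder must reconstruct its inputs and give its codes a prescribed distribution, and it is trained for both tasks by local search. We study the complete objective of an autoencoder regularized by maximum mean discrepancy (MMD), where the codes carry Gaussian noise of learned variance and the kernel is the density of that noise. We prove two results, valid for every bounded non-atomic data distribution and every latent dimension. (i) Every second-order stationary point in function space reconstructs the data, matches the prior and generates the data distribution, up to an explicit error that vanishes with the regularization weights. (ii) The same holds in parameter space, on any prescribed sublevel set, for a sufficiently deep residual encoder and a sufficiently wide decoder. Plain gradient descent therefore learns the distribution from almost every initialization in that set. The second result extends to finite samples. It gives no useful bound on network size or training time.

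## 1 Introduction

Generative autoencoders [2, 3, 4] estimate a distribution with two networks. An encoder sends the data to codes that should follow a simple prior, and a decoder maps the codes back. New samples are obtained by decoding draws from the prior. Unlike adversarial models, they are trained by minimizing a single function. That function is far from convex, and the basic question is whether its local minima are good generative models.

Sansone, Tiomoko Ali and Sun [1] raised this question for MMD regularizers and argued that Coulomb kernels remove local minima. Their analysis treats the regularizer alone, with the codes as free variables, and explicitly sets aside the parameter space of the networks. The regularizer has since become much better understood [14, 15, 16]. Two difficulties remain. First, the reconstruction term couples the encoder to the decoder, so training might stop at a badly folded arrangement of the codes. Second, the network parametrization might add minima of its own.

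This work addresses both difficulties for an objective with one extra trainable scalar, the variance of the noise added to the codes.

Our first contribution concerns function space. We show that every second-order stationary point of the complete objective has small reconstruction error, and that its noisy codes follow the prior up to a small error in $L^2$. The decoder therefore generates the data distribution. Nothing is assumed about the smoothness, topology or intrinsic dimension of the data.

Our second contribution concerns parameter space. We show that a deep residual encoder with small weight decay inherits this property, and that gradient descent on all parameters jointly converges to such a point. We do not assume that the iterates converge or that the initial loss is small. To our knowledge, this is the first such guarantee for a nonlinear generative autoencoder on general data.

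Section 2 contains the results and their proofs. Section 3 discusses earlier work, and Section 4 states the limitations. Auxiliary lemmas are proved in the appendices.

## 2 Formulation and Theoretical Analysis

The data distribution $p$ is a probability measure on the closed unit ball $X\subset\mathbb R^d$. The latent space is the torus $\mathbb T^h=\mathbb R^h/\mathbb Z^h$, with the uniform prior $u$. The encoder is a measurable map $f:X\to\mathbb T^h$, and the decoder is a function $g\in L^2(\mathbb T^h;\mathbb R^d)$. For a variance $t>0$, let
$$x\sim p,\qquad z=f(x),\qquad y=z+\sqrt t\,\varepsilon ,$$
where $\varepsilon$ is an independent standard Gaussian vector.

Let $k_t$ be the density of $\sqrt t\,\varepsilon$ on $\mathbb T^h$, that is, the heat kernel. Write $\mu$ for the law of $z$, and set
$$\rho=k_{t/2}*\mu,\qquad q=k_t*\mu .$$
Thus $q$ is the density of $y$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb T^h)$ and $W_1$ for the 1-Wasserstein distance.

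Given weights $\lambda,\kappa>0$, the objective is
$$\mathcal L(f,g,t)=\mathcal R+\lambda\,\mathcal D+(t-\kappa\log t), \tag{1}$$
where
$$\mathcal R=\mathbb E|x-g(y)|^2,\qquad \mathcal D=\iint k_t(z-z')\,d(\mu-u)\,d(\mu-u)=\|\rho-1\|^2 .$$
The first two terms are the reconstruction error and the squared MMD, as in [1, 3]. Up to constants, the third is the variance part of the Gaussian Kullback–Leibler term of a variational autoencoder.

The objective depends on $f$ only through the joint law $\pi$ of $(x,z)$. Limits of deterministic encoders may be random, so we allow any $\pi$ with first marginal $p$. We call $(\pi,g,t)$ a *state*.

### 2.1 Convergence properties

The potential felt by the code of $x$ is
$$U(x,z)=c(x,z)+2\lambda q(z),\qquad c(x,z)=\int|x-g(w)|^2k_t(w-z)\,dw .$$
Replace $z$ by $z+\tau\xi(x,z)$ and $g$ by $g+\tau\gamma$. At $\tau=0$, the first derivative of $\mathcal L$ is
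$$\int\nabla_zU\cdot\xi\,d\pi-2\,\mathbb E[(x-g(y))\cdot\gamma(y)],$$
and the second derivative is
$$Q(\xi,\gamma)=\int\xi\cdot D_z^2U\,\xi\,d\pi+2\lambda\|\rho_\xi\|^2+2\,\mathbb E|\gamma(y)|^2-\frac4{\sqrt t}\,T(\xi,\gamma). \tag{2}$$
Here
$$\rho_\xi(w)=\int\nabla k_{t/2}(w-z)\cdot\xi\,d\pi,\qquad T(\xi,\gamma)=\mathbb E\big[\big((x-g(y))\cdot\gamma(y)\big)\,(\xi\cdot\varepsilon)\big].$$
The form $Q$ is continuous on $L^2(\pi;\mathbb R^h)\times L^2(\mathbb T^h;\mathbb R^d)$. We call a state *stable* if the following hold.

- (S1) $\nabla_zU=0$ holds $\pi$-almost everywhere.
- (S2) $g(y)=\mathbb E[x\mid y]$.
- (S3) $\partial_t\mathcal L=0$.
- (S4) $Q(\xi,\gamma)\ge0$ for all $\xi$ and $\gamma$.

These are necessary conditions of first and second order. Every local minimizer of (1) is stable, even if it is minimal only against uniformly small perturbations.

**Theorem 1.** *There are constants $\lambda_0\in(0,1)$ and $C_*\ge1$, depending only on $h$, with the following property. Assume that*

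1. *$p$ has no atoms;*
2. *$0<\lambda\le\lambda_0$ and $0<\kappa\le\lambda^4$.*

*Then every stable state satisfies*
$$\mathcal R\le C_*\,d\,\lambda^{1/8},\qquad \mathcal D\le C_*\,\lambda^{1/8},\qquad W_1(g_\#u,\,p)\le C_*\sqrt d\,\lambda^{1/16}. \tag{3}$$

*Proof.* In this proof $C$ depends only on $h$. We have $\|q\|\le\|\rho\|$ and $\|\rho\|\ge1$. Periodizing the corresponding inequalities for Gaussians on $\mathbb R^h$ gives
$$|\nabla k_{t/2}(w)|\le Ct^{-1/2}k_t(w),\qquad \operatorname{dist}(w,0)\,k_{t/2}(w)\le Ct^{1/2}k_t(w). \tag{4}$$
Since $q>0$, condition (S2) shows that $g$ is smooth and $|g|\le1$. Hence $r=|x-g(y)|^2$ is at most $4$.

*Step 1: the variance controls the curvature.* We first claim that $D_z^2U\succeq0$ holds $\pi$-almost everywhere. Otherwise there are a unit vector $e$, a number $a>0$ and a set of positive measure on which $e\cdot D_z^2U\,e\le-a$. Since $\pi$ has no atoms, this set has subsets $E$ of arbitrarily small positive measure. For these,
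$$Q(1_Ee,0)\le-a\,\pi(E)+2\lambda\|\nabla k_{t/2}\|^2\pi(E)^2<0,$$
which contradicts (S4).

Next, $\partial_tk_t=\frac12\Delta k_t$ and $\int\Delta q\,d\mu=-\|\nabla\rho\|^2$. Thus (S3) reads
$$\frac12\int\Delta_zc\,d\pi-\frac\lambda2\|\nabla\rho\|^2+1-\frac\kappa t=0 .$$
Substituting $c=U-2\lambda q$ gives
$$t\int\Delta_zU\,d\pi+\lambda t\|\nabla\rho\|^2+2t=2\kappa . \tag{5}$$
All three terms on the left are nonnegative. Therefore
$$t\le\lambda^4,\qquad t\int\Delta_zU\,d\pi\le2\lambda^4,\qquad \sqrt t\,\|\nabla\rho\|\le2\lambda^{3/2}. \tag{6}$$

*Step 2: the codes follow the prior.* The last bound in (6) does not exclude slow variations of $\rho$. We exclude them with the first-order conditions.

Let $\xi$ be a smooth vector field on $\mathbb T^h$. Testing (S2) with $\gamma=Dg\,\xi$ gives $\mathbb E[\xi(y)\cdot\nabla_yr]=0$. By Gaussian integration by parts,
$$\mathbb E\big[r\,\big(t^{-1/2}\xi(y)\cdot\varepsilon-\operatorname{div}\xi(y)\big)\big]=0 .$$
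We also have $\sqrt t\,\nabla_zc=\mathbb E[r\varepsilon\mid x,z]$ and $tD_z^2c=\mathbb E[r(\varepsilon\varepsilon^\top-I)\mid x,z]$. Subtracting the previous identity and expanding $\xi$ around $z$, we get
$$\begin{aligned}
\int\xi\cdot\nabla_zc\,d\pi&=\mathbb E\Big[r\Big(\operatorname{div}\xi(y)-\frac{(\xi(y)-\xi(z))\cdot\varepsilon}{\sqrt t}\Big)\Big]\\
&=-t\int D\xi:D_z^2c\,d\pi+O\big(\sqrt t\,\|D^2\xi\|_\infty\big).
\end{aligned}$$
With (S1) and $c=U-2\lambda q$, this becomes
$$2\lambda\int\xi\cdot\nabla q\,d\mu=t\int D\xi:D_z^2U\,d\pi-2\lambda t\int D\xi:D^2q\,d\mu+O\big(\sqrt t\,\|D^2\xi\|_\infty\big). \tag{7}$$

We estimate the three integrals in (7).

- Since $D_z^2U\succeq0$, its norm is controlled by its trace. By (6), the first term on the right is at most $C\lambda^4\|D\xi\|_\infty$ in absolute value.
- By (4), $|D^2q|\le Ct^{-1/2}k_t*|\nabla\rho|$. Hence
$$t\int|D^2q|\,d\mu\le C\sqrt t\,\|q\|\,\|\nabla\rho\|\le C\lambda^{3/2}\|\rho\| .$$
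- The integral on the left equals $\iint\xi(z)\cdot\nabla\rho(w)\,k_{t/2}(w-z)\,dw\,d\mu(z)$. Replacing $\xi(z)$ by $\xi(w)$ turns it into $\int\rho\,\xi\cdot\nabla\rho=-\frac12\int\rho^2\operatorname{div}\xi$. By (4) and (6), the error is at most $C\lambda^{3/2}\|\rho\|\,\|D\xi\|_\infty$.

Dividing (7) by $\lambda$, we obtain
$$\Big|\int\rho^2\operatorname{div}\xi\Big|\le C\lambda^{3/2}\|\rho\|\,\|D\xi\|_\infty+C\lambda^{-1}\sqrt t\,\|D^2\xi\|_\infty . \tag{8}$$

Apply (8) to $k_s*\xi$ with $\sqrt s=\lambda^{-5/4}\sqrt t$. The first derivative of this field is bounded by $\|D\xi\|_\infty$, and its second derivative by $Cs^{-1/2}\|D\xi\|_\infty$. Moreover, by (6),
$$\|\rho^2-k_s*\rho^2\|_{L^1}\le C\sqrt s\,\|\rho\|\,\|\nabla\rho\|\le C\lambda^{1/4}\|\rho\| .$$
It follows that, for every smooth $\xi$,
$$\Big|\int\rho^2\operatorname{div}\xi\Big|\le C\lambda^{1/4}\|\rho\|^2\,\|D\xi\|_\infty .$$
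Lemma 1 in Appendix A now gives $\int\big|\rho^2-\|\rho\|^2\big|\le C\lambda^{1/8}\|\rho\|^2$. The mean of $\rho$ is $1$, so
$$\mathcal D\le\int(\rho-\|\rho\|)^2\le\int\big|\rho^2-\|\rho\|^2\big|\le C\lambda^{1/8}(1+\mathcal D).$$
For $\lambda_0$ small, this proves $\mathcal D\le C\lambda^{1/8}$ and $\|\rho\|^2\le2$.

*Step 3: a large residual is unstable.* Let $|\xi|\le1$ and $|\gamma|\le1$, where $\xi$ may now depend on $x$ as well as $z$. By (4), $|\rho_\xi|\le Ct^{-1/2}q$. Hence $t\|\rho_\xi\|^2\le C$ by Step 2. The inequalities $Q(\sqrt t\,\xi,\pm\sqrt\lambda\,\gamma)\ge0$ and (6) then give
$$|T(\xi,\gamma)|\le C\sqrt\lambda . \tag{9}$$

Put $\delta=\lambda^{1/8}$. Since $\sqrt t\le\lambda^2$, for $\lambda_0$ small there is $\omega\in2\pi\mathbb N$ with $\delta/2\le\omega\sqrt t\le\delta$. For a phase $\theta$, set $A=\cos(\omega z_1+\theta)$ and $B=\sin(\omega y_1+\theta)$. Apply (9) to the $d+1$ pairs
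$$(\xi,\gamma)=(x_jAe_1,\;Be_j)\quad(1\le j\le d),\qquad(\xi,\gamma)=(Ae_1,\;-Bg).$$
The corresponding values of $T$ add up to $\mathbb E[rAB\varepsilon_1]$. The average of $AB$ over $\theta\in[0,2\pi]$ is $\frac12\sin(\omega\sqrt t\,\varepsilon_1)$. Therefore
$$\mathbb E\big[r\,\varepsilon_1\sin(\omega\sqrt t\,\varepsilon_1)\big]\le Cd\,\delta^4 .$$

On $\{|\varepsilon_1|\le1/\delta\}$ we have $\varepsilon_1\sin(\omega\sqrt t\,\varepsilon_1)\ge\delta\varepsilon_1^2/4$. The complement contributes at most $4\delta^4\,\mathbb E|\varepsilon_1|^5$ in absolute value. Hence
$$\mathbb E\big[r\,1_{\{\delta\le|\varepsilon_1|\le1/\delta\}}\big]\le Cd\,\delta .$$
The remaining event has probability at most $C\delta$, and $r\le4$. Thus $\mathcal R\le Cd\,\lambda^{1/8}$.

*Step 4: generation.* The law of $g(y)$ is within $\sqrt{\mathcal R}$ of $p$ in $W_1$. Since $|g|\le1$, it is also within $\|q-1\|_{L^1}\le\|\rho-1\|=\sqrt{\mathcal D}$ of $g_\#u$. This proves the last bound in (3). ∎

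The constants do not depend on $p$, and no bound on the value of the objective is needed. Step 4 uses no Lipschitz bound on the decoder, because the density of the codes is close to the prior in $L^2$. If $p$ has atoms, appending a small random coordinate to the data removes them.

The proof has a simple interpretation. The argument of [1] uses Poisson's equation to compute the Laplacian of the loss with respect to a code. Here the heat equation relates that Laplacian to the derivative with respect to $t$. By (5), **training the variance makes the loss nearly flat on the scale of the noise**.

In such a landscape the encoder can move a code slightly, at little cost, by an amount that depends on the input. The decoder can learn to read this displacement, and Step 3 shows that the joint move lowers the loss unless the residual is already small. Flatness also means that reconstruction exerts little pressure on the codes. The pressure $\lambda\rho^2$ of the regularizer must then be nearly constant, which is the content of Step 2.

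### 2.2 Convergence in parameter space

We now parametrize both maps by finite networks. Let
$$\iota(x,z)=(1,x,\cos2\pi z,\sin2\pi z)\in\mathbb R^{D},\qquad \varphi(W;x,z)=\tanh\big(W\iota(x,z)\big),$$
where $D=1+d+2h$, $W\in\mathbb R^{m\times D}$, and scalar functions act on each coordinate. The encoder is a residual network of depth $L$ and width $m$ whose blocks also receive the input:
$$z_0=f_0(x),\qquad z_l=z_{l-1}+L^{-1/2}A_l\,\varphi(W_l;x,z_{l-1}),\qquad f(x)=z_L . \tag{10}$$
Here $A_l\in\mathbb R^{h\times m}$. The map $f_0$ is fixed and measurable, for example a constant or a pretrained encoder.

Fix real-analytic functions $\psi_1,\psi_2,\dots$ with dense span in $L^2(\mathbb T^h)$, such as the Fourier modes. The decoder is
$$g(y)=\sum_{i=1}^nB_i\,\psi_i(y)+B'\,\Psi(\vartheta,y),$$
where $\Psi$ is any real-analytic network with parameters $\vartheta$. This second branch may be absent.

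Let $\overline W_1,\overline W_2,\dots$ be independent reference weights with law $\nu$, the uniform law on the cube $S=[-1,1]^{m\times D}$. All the parameters $\Theta=((A_l,W_l)_l,B,B',\vartheta,\log t)$ are trained on
$$J(\Theta)=\widehat{\mathcal L}(f,g,t)+\frac\beta2\Big(\sum_{l=1}^L\big(|A_l|^2+|W_l-\overline W_l|^2\big)+|B|^2+|B'|^2+|\vartheta|^2\Big). \tag{11}$$
Here $\widehat{\mathcal L}$ is (1) computed for a training distribution $\hat p$ on $X$, which may be $p$ itself or an empirical measure. Matrix norms are Frobenius norms.

**Theorem 2.** *Assume that*

1. *$p$, $\lambda$ and $\kappa$ are as in Theorem 1;*
2. *a width $m\ge1$ and a level $M>0$ are fixed arbitrarily.*

*There are $\beta_0,n_0,\delta_0>0$ and, for each $\beta\in(0,\beta_0]$, an almost surely finite depth $L_0(\beta)$ with the following property. Let $n\ge n_0$, $L\ge L_0(\beta)$ and $W_1(\hat p,p)\le\delta_0$. Then, for every $f_0$ and $\Psi$:*

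1. *Every $\Theta$ with $J(\Theta)\le M$, $\nabla J(\Theta)=0$ and $\nabla^2J(\Theta)\succeq0$ satisfies (3) with $2C_*$ in place of $C_*$. Here $\mathcal R$ and $\mathcal D$ are computed for $\hat p$, and $W_1(g_\#u,p)$ refers to the true distribution.*
2. *For every sufficiently small step size, and Lebesgue-almost every initialization in $\{J\le M\}$, gradient descent on $J$ converges to such a point.*

*Proof.* From now on $C$ may depend on $d,h,m,\lambda,\kappa,M$. It does not depend on $\beta,n,L,\hat p,f_0$ or $\Psi$.

*Step 1: uniform bounds.* The terms $\mathcal R$, $\lambda\mathcal D$, $t-\kappa\log t$ and the weight decay are all nonnegative. Thus $J\le M$ implies
$$e^{-M/\kappa}\le t\le\max(1,2M).$$
In particular $q\ge1/C$, and $\mathcal R\le M$ gives $\|g\|\le C$. It follows that $U$ and its first three derivatives in $z$ are bounded by $C$.

*Step 2: the encoder realizes all variations.* For a Lipschitz map $\alpha:S\to\mathbb R^{h\times m}$, put
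$$\xi_\alpha(x,z)=\int\alpha(W)\,\varphi(W;x,z)\,d\nu(W).$$
By Lemma 2 in Appendix B, these fields are dense in $L^2(\pi;\mathbb R^h)$ for every $\pi$. Lemma 3 provides $L_0(\beta)$ such that, for $L\ge L_0(\beta)$, every stationary point with $J\le M$ has the following two properties.

- (a) $\big|\int\nabla_zU\cdot\xi_\alpha\,d\pi\big|\le C_\alpha\beta^{1/2}$.
- (b) There is a direction $\dot\Theta$, involving only the matrices $A_l$, with $\beta|\dot\Theta|^2\le C_\alpha\beta^{1/4}$. The first two derivatives of $f$ along $\Theta+\tau\dot\Theta$ at $\tau=0$ satisfy
$$\sup_x|f'(x)-\xi_\alpha(x,f(x))|\le C_\alpha\beta^{1/4},\qquad \sup_x|f''(x)|\le C_\alpha .$$

Here $C_\alpha$ is a constant like $C$ that may also depend on $\alpha$.

*Step 3: limits are stable.* Suppose the first claim fails. Then there are $\beta_j\to0$, $n_j\to\infty$, $L_j\ge L_0(\beta_j)$, $\hat p_j\to p$ and second-order stationary points with $J\le M$ that violate it. Let $(\pi_j,g_j,t_j)$ be the associated states. Along a subsequence, $t_j\to t>0$, $\pi_j\to\pi$ weakly, and $g_j\to g$ weakly in $L^2$. The first marginal of $\pi$ is $p$.

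The functions $q_j$ and $v_j(w)=\int x\,k_{t_j}(w-z)\,d\pi_j$ converge uniformly to the corresponding functions $q$ and $v$. Stationarity in $B_i$ gives
$$2\int(g_jq_j-v_j)\psi_i=-\beta_jB_i .$$
The right side has norm at most $\sqrt{2M\beta_j}$. Hence $gq=v$, which is (S2).

Stationarity under a common rescaling of $(B,B')$ gives $\int|g_j|^2q_j\le\int v_j\cdot g_j$. Therefore
$$\limsup_j\int|g_j|^2q\le\int v\cdot g=\int|g|^2q ,$$
and $g_j\to g$ strongly in $L^2$. Consequently $U_j\to U$ uniformly, together with the first two derivatives in $z$. Stationarity in $t$ passes to the limit and gives (S3).

By (a), $\int\nabla_zU\cdot\xi_\alpha\,d\pi=0$ for all $\alpha$. Density gives (S1), and hence $\int|\nabla_zU_j|\,d\pi_j\to0$.

Fix $\alpha$ and a finite sum $\gamma=\sum_i\dot B_i\psi_i$. Move the encoder in the direction of (b), and move $B$ in the direction $\dot B$. For large $j$, the second derivative of $J$ in this direction is
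$$0\le Q_j(f_j',\gamma)+\int\nabla_zU_j(x,f_j(x))\cdot f_j''(x)\,d\hat p_j+\beta_j|\dot\Theta_j|^2+\beta_j|\dot B|^2 .$$
The last three terms tend to zero. By (b) and the convergences above, the first tends to $Q(\xi_\alpha,\gamma)$. Density gives (S4).

So the limit state is stable and satisfies (3). The three quantities in (3) converge along the subsequence, which is a contradiction. This proves the first claim.

*Step 4: gradient descent.* The function $J$ is real-analytic, since it is built from analytic functions integrated over compact sets. Its sublevel set $\{J\le M\}$ is compact.

Choose a smooth, compactly supported cutoff $\chi$ with values in $[0,1]$ that equals $1$ near this set. Put $\widetilde J=\chi J+(1-\chi)(M+1)$. Then $\{\widetilde J\le M\}=\{J\le M\}$, and $\nabla^2\widetilde J$ is bounded in operator norm by some $K$. For a step size $\eta<1/K$, each gradient step lowers $\widetilde J$ by at least $\frac\eta2|\nabla\widetilde J|^2$. Iterates started in the sublevel set therefore stay there, and they are also the iterates for $J$.

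We use two published facts.

- A bounded gradient descent sequence of a real-analytic function, with this sufficient decrease, converges to a single point [30].
- For a $C^2$ function with Hessian bounded by $K$ and step size below $1/K$, the initializations that converge to a critical point whose Hessian has a negative eigenvalue form a null set [31].

The limit is a stationary point with $J\le M$, so these facts prove the second claim. ∎

The level $M$ is arbitrary, so the initial loss need not be small. For small $\lambda$, the value $M=3$ already admits a neighborhood of the untrained network, where $A_l$, $B$, $B'$ and $\vartheta$ vanish, $W_l=\overline W_l$ and $t=1$.

Depth enters through a conservation law. At a stationary point, the weight decay is spread evenly over the depth of the encoder (Appendix B). A final stretch of layers is then close to the identity map, yet long enough to carry any prescribed displacement of the codes at a small cost.

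### 2.3 Generalization bound

The next result passes from the training sample to the population. Its constants do not depend on the depth of the encoder or on the size of the decoder.

**Theorem 3.** *In the setting of Theorem 2, assume that $\beta\le1$, that $f_0$ is 1-Lipschitz, and that $\hat p$ is the empirical measure of $N$ independent samples from $p$. For $s>0$, put $\delta_N=\mathbb E\,W_1(\hat p,p)+s$. With probability at least $1-e^{-Ns^2/2}$, we have $W_1(\hat p,p)\le\delta_N$, and every $\Theta$ with $J(\Theta)\le M$ satisfies*
$$|\mathcal R_p-\mathcal R_{\hat p}|+|\mathcal D_p-\mathcal D_{\hat p}|\le e^{C/\beta}\,\delta_N .$$

*Proof.* Changing one sample changes $W_1(\hat p,p)$ by at most $2/N$. McDiarmid's bounded differences inequality gives the first statement.

If $J\le M$, then $|W_l|\le C\beta^{-1/2}$ and $L^{-1/2}\sum_l|A_l|\le C\beta^{-1/2}$. The Lipschitz constants of the residual branches in (10) therefore sum to at most $C/\beta$. Hence $f$ is $e^{C/\beta}$-Lipschitz.

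By Step 1 of the previous proof, $c(x,z)$ and $k_t$ are $C$-Lipschitz. Finally,
$$\mathcal R_p=\int c(x,f(x))\,dp,\qquad \mathcal D_p=\iint k_t(f(x)-f(x'))\,dp\,dp-1,$$
and the claim follows from Kantorovich duality. ∎

Since $\mathbb E\,W_1(\hat p,p)\to0$, a large enough sample gives $\delta_N\le\min(\delta_0,e^{-C/\beta}\lambda^{1/8})$ with high probability. The limit of gradient descent on that sample then satisfies all three bounds in (3) for the true distribution, with $3C_*$ in place of $C_*$.

## 3 Related Work

MMD regularizers for autoencoders were proposed in [3, 4], and random encoders with a penalty on the log-variance were studied in [5]. Objective (1) belongs to this family. Its particular feature is that the kernel is tied to the learned noise, which produces identity (5).

The landscape of the complete objective is well understood for linear models, both deterministic [6] and variational [7]. For nonlinear models, the guarantees in [8, 10] concern global minimizers, while [9] shows that nonlinear variational autoencoders can have bad local minima. The instability in Step 3 of Theorem 1 has two predecessors. Duchamp and Stuetzle [11] showed that planar principal curves are saddle points of the reconstruction error. Rose, Gurewitz and Fox [12] showed that a soft cluster splits when its variance is large compared with the temperature. Theorem 1 makes this mechanism uniform over all stationary points and combines it with control of the latent distribution.

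Another line of work studies the regularizer with freely moving codes. The use of a Laplacian to exclude minima comes from electrostatics [13, 1]. Boufadène and Vialard [14] and Chizat, Colombo, Colombo and Fernández-Real [15] prove global convergence of the Coulomb flow on compact spaces. Lin and Rigollet [16] prove it for smooth kernels and a uniform target. Their entropy inequality rests on the sign $\int\Delta q\,d\mu\le0$, which also appears in our Step 1. These works have no decoder and no network. For parametrized generators, the guarantees in [17, 18, 19] treat special families of distributions or impose conditions along the trajectory.

For very deep residual networks, the optimality results of [20, 21] assume that training converges. Barboni, Peyré and Vialard [22] prove convergence when the initial risk is small. Chizat [23] shows that depth can replace width by averaging over layers, and we use the same averaging in Lemma 3.

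Conservation of the Hamiltonian along a regularized flow is classical in shape analysis [24], and Owhadi [25] applied it to residual networks. Perturbations supported on a short interval are standard in control theory; see [26] for their use in gradient flows. Our addition is to combine these ideas so as to transfer *second-order* conditions, for a loss defined on distributions. Lemma 1 is a periodic form of Allard's strong constancy lemma [27], and its proof is the standard one.

## 4 Conclusions

We have shown that (i) the complete objective of an MMD autoencoder with a learned noise level has no bad second-order stationary points, and (ii) gradient descent on a sufficiently deep parametrization learns any bounded non-atomic distribution to a prescribed accuracy.

The results have clear limits. They concern objective (1), with a uniform prior on a torus and exact expectations over the noise. We make no claim for a fixed noise level or for the deterministic Coulomb objective of [1]. We bound the reconstruction error and the discrepancy, but we do not show that the variance term is close to its best value. The learned variance may be extremely small, so the codes need not be a useful representation.

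The exponents in (3) are not optimized. The thresholds in Theorem 2 come from compactness, and the proof requires a depth at least exponential in $1/\beta$. The inner weights of the encoder stay within $O(1/L)$ of their reference values for fixed $\beta$, although the codes can move by order one. Finding conditions on the data under which networks of moderate size suffice remains open.

## A Constancy of the pressure

**Lemma 1.** *Let $w\ge0$ be a smooth function on $\mathbb T^h$ with mean $\bar w>0$. Suppose that*
$$\Big|\int w\operatorname{div}\xi\Big|\le\eta\,\bar w\,\|D\xi\|_\infty$$
*for all smooth vector fields $\xi$. Then $\|w-\bar w\|_{L^1}\le C\sqrt\eta\,\bar w$, where $C$ depends only on $h$.*

*Proof.* By the Hahn–Banach and Riesz theorems, there is a matrix-valued measure $A$ of total variation at most $\eta\bar w$ with $\int w\operatorname{div}\xi=\int D\xi:dA$. Put $w_s=k_s*w$ and $A_s=k_s*A$. Testing with gradient fields gives
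$$w_s-\bar w=\sum_{i,j}\partial_i\partial_j\Delta^{-1}A_s^{ij},$$
where $\Delta^{-1}$ annihilates constants.

The operators $\partial_i\partial_j\Delta^{-1}$ on $\mathbb T^h$ are of weak type $(1,1)$ [28]. That is, the set where the image of a function $F$ exceeds $a$ in absolute value has measure at most $C\|F\|_{L^1}/a$. Hence, for $\tau>0$,
$$\big|\{|w_s-\bar w|>\tau\bar w\}\big|\le\min(1,C\eta/\tau)\le\sqrt{C\eta/\tau}.$$
Since $w_s\ge0$ has mean $\bar w$,
$$\|w_s-\bar w\|_{L^1}=2\int(\bar w-w_s)_+\le2\bar w\int_0^1\sqrt{C\eta/\tau}\,d\tau .$$
Let $s\to0$. ∎

## B Properties of the residual encoder

**Lemma 2.** *For every probability measure $\pi$ on $X\times\mathbb T^h$, the fields $\xi_\alpha$ with $\alpha$ Lipschitz are dense in $L^2(\pi;\mathbb R^h)$.*

*Proof.* These fields form a linear space. Let $\zeta$ be orthogonal to it. Then the continuous function $W\mapsto\int\zeta\,\varphi(W;\cdot)^\top d\pi$ vanishes on $S$. Thus, for each coordinate $i$,
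$$\int\zeta_i\tanh(w\cdot\iota)\,d\pi=0\qquad\text{for all }w\in[-1,1]^D .$$
Since $\iota$ is bounded, the left side is real-analytic in $w$, so it vanishes on all of $\mathbb R^D$.

A finite signed measure that annihilates all affine ridge functions of a bounded nonconstant activation is zero [29]. The first coordinate of $\iota$ supplies the bias, and $\iota$ is injective. Hence $\zeta=0$. ∎

We next measure how evenly the reference weights are distributed. Call a family $\chi_1,\dots,\chi_L$ of real functions on $S$ *admissible* if each is bounded by $1$ and 1-Lipschitz, and $\|\chi_l-\chi_{l-1}\|_\infty\le1/L$. Define
$$\sigma_L=\frac1L+\sup\Big|\frac1L\sum_{l\in I}\Big(\chi_l(\overline W_l)-\int\chi_l\,d\nu\Big)\Big| ,$$
where the supremum runs over admissible families and integer intervals $I\subset\{1,\dots,L\}$.

Almost surely, $\sigma_L\to0$. To see this, split $\{1,\dots,L\}$ into $R$ consecutive blocks of nearly equal length. Discard the at most two blocks that $I$ meets only in part, and freeze $\chi_l$ on each other block. This changes the sum by $O(1/R)$. By the strong law of large numbers, the empirical measure of the $\overline W_l$ on each block converges weakly to $\nu$. This convergence is uniform over 1-Lipschitz functions bounded by $1$. Hence $\limsup_L\sigma_L=O(1/R)$ for every $R$.

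**Lemma 3.** *There is $C_0$, depending only on $d,h,m,\lambda,\kappa,M$, with the following property. If $\beta\le1$ and $\sigma_L\le e^{-C_0/\beta}$, then every stationary point with $J\le M$ satisfies (a) and (b) of Section 2.2.*

We may therefore choose $L_0(\beta)$ so that $\sigma_L\le e^{-C_0/\beta}$ for all $L\ge L_0(\beta)$.

*Proof.* We write $\Lambda$ for any quantity bounded by $e^{C/\beta}$. We take $C_0$ so large that $\Lambda\sqrt{\sigma_L}\le\beta$ for each of the finitely many such quantities below.

*Step 1: every layer is small.* Put $a_l=\sqrt L\,A_l$, so that
$$z_l=z_{l-1}+L^{-1}a_l\,\varphi(W_l;x,z_{l-1}).$$
Define the backpropagated gradients by
$$b_L=\nabla_zU(x,z_L),\qquad b_{l-1}=b_l+L^{-1}D_z\varphi(W_l;x,z_{l-1})^\top a_l^\top b_l .$$
Stationarity in $A_l$ and $W_l$ means
$$\beta a_l=-\int b_l\,\varphi(W_l;x,z_{l-1})^\top d\hat p,$$
$$\beta(W_l-\overline W_l)=-\frac1L\int\nabla_W\big[b_l\cdot a_l\,\varphi(W;x,z_{l-1})\big]_{W=W_l}\,d\hat p .$$
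The bound $J\le M$ gives
$$\frac1L\sum_l|a_l|^2\le\frac{2M}\beta,\qquad |W_l|\le C\beta^{-1/2}. \tag{12}$$
Since $|b_L|\le C$, the discrete Grönwall inequality gives $|b_l|\le\Lambda$. The two stationarity equations then give $|a_l|\le\Lambda$ and $|W_l-\overline W_l|\le\Lambda/L$. In particular $|W_l|\le C$, and both $z_l$ and $b_l$ change by at most $\Lambda/L$ from one layer to the next.

*Step 2: a conserved quantity.* For $W\in S$, define
$$G_l(W)=\int b_l\,\varphi(W;x,z_l)^\top d\hat p,\qquad V_l^W(x,z)=G_l(W)\,\varphi(W;x,z),\qquad H_l=\int|G_l|^2d\nu .$$
By Step 1, $a_l=-\beta^{-1}G_l(\overline W_l)+O(\Lambda/L)$. Evaluating all fields at $(x,z_l(x))$, we get
$$z_l-z_{l-1}=-\frac{V_l^{\overline W_l}}{\beta L}+O\Big(\frac\Lambda{L^2}\Big),\qquad b_l-b_{l-1}=\frac{(D_zV_l^{\overline W_l})^\top b_l}{\beta L}+O\Big(\frac\Lambda{L^2}\Big).$$
The product rule now gives
$$\big\langle G_l(W),\,G_l(W)-G_{l-1}(W)\big\rangle=\frac{\Omega_l(\overline W_l,W)}{\beta L}+O\Big(\frac\Lambda{L^2}\Big),$$
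where
$$\Omega_l(W',W)=\int b_l\cdot\big(D_zV_l^{W'}\,V_l^{W}-D_zV_l^{W}\,V_l^{W'}\big)\,d\hat p .$$
Put $\chi_l(W')=\int\Omega_l(W',W)\,d\nu(W)$. Since $|G_l-G_{l-1}|\le\Lambda/L$,
$$H_l-H_{l-1}=\frac{2\chi_l(\overline W_l)}{\beta L}+O\Big(\frac\Lambda{L^2}\Big).$$
The function $\Omega_l$ is antisymmetric, so $\int\chi_l\,d\nu=0$. By Step 1, the family $\chi_l/\Lambda$ is admissible. Summing over the layers after $l$ gives $|H_l-H_L|\le\Lambda\sigma_L$ for every $l$.

The family $|G_l|^2/\Lambda$ is also admissible. Hence, for every interval $I$,
$$\frac1L\sum_{l\in I}|a_l|^2=\frac{|I|}L\,\frac{H_L}{\beta^2}+O(\Lambda\sigma_L). \tag{13}$$
Taking all the layers and using (12), we obtain $H_L\le C\beta$. Since
$$\int\nabla_zU\cdot\xi_\alpha\,d\pi=\int\langle\alpha,G_L\rangle\,d\nu,$$
the Cauchy–Schwarz inequality proves (a).

*Step 3: the last layers.* Let $I$ consist of the last $\ell=\lceil\beta^{3/4}L\rceil$ layers. By (13) and the Cauchy–Schwarz inequality,
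$$\frac1L\sum_{l\in I}|a_l|\le C\,\frac\ell L\,\beta^{-1/2}+\Lambda\sqrt{\sigma_L}\le C\beta^{1/4}. \tag{14}$$
In particular, $|z_{l-1}-z_L|\le C\beta^{1/4}$ for $l\in I$.

Choose $\dot A_l=(\sqrt L/\ell)\,\alpha(\overline W_l)$ for $l\in I$, and set all other components of $\dot\Theta$ to zero. Then
$$\beta|\dot\Theta|^2\le\beta\,\frac L\ell\,\|\alpha\|_\infty^2\le C_\alpha\beta^{1/4}.$$
The derivatives $z_l'$ and $z_l''$ in this direction vanish before $I$. For $l\in I$, with $\varphi$ and its derivatives evaluated at $(W_l;x,z_{l-1})$, they satisfy
$$z_l'=z_{l-1}'+\frac1La_lD_z\varphi\,z_{l-1}'+\frac1\ell\,\alpha(\overline W_l)\,\varphi,$$
$$z_l''=z_{l-1}''+\frac1La_l\big(D_z\varphi\,z_{l-1}''+D_z^2\varphi[z_{l-1}',z_{l-1}']\big)+\frac2\ell\,\alpha(\overline W_l)\,D_z\varphi\,z_{l-1}' .$$
By (14) and Grönwall's inequality, both are bounded by $C_\alpha$.

Finally, sum the first recursion, and replace $z_{l-1}$ by $z_L$ and $W_l$ by $\overline W_l$. This gives
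$$z_L'=\frac1\ell\sum_{l\in I}\alpha(\overline W_l)\,\varphi(\overline W_l;x,z_L)+O(C_\alpha\beta^{1/4}).$$
For each $x$, the average differs from $\xi_\alpha(x,z_L)$ by at most $C_\alpha\sigma_LL/\ell\le C_\alpha\beta^{1/4}$. This proves (b). ∎
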